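# How much periodic agreement LTI protocols can recover under unknown transmission delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harmonic oscillators with static diffusive coupling lose their periodic agreement trajectory under arbitrarily small transmission delays. We determine how much of it linear time-invariant (LTI) protocols can recover if the frequency may depend on the delays. Using irrational filters that are lossless on a frequency band, we bring oscillators of frequency $\omega$ to exact agreement on an undamped sinusoid, of frequency arbitrarily close to $\omega$, for all constant delays in $[0,T]$. For a uniform delay on a strongly connected digraph of period $p$, a diffusive protocol does so for any $T<2\pi/(p\omega)$. For independent reciprocal delays on a known connected graph with $\nu$ nodes, any $T<\pi/\omega$ is possible. We then prove lower bounds for all LTI protocols that transmit state variables and whose kernels have a finite first moment. Except for a uniform delay with $p=1$, both delay ranges are optimal. With the same exception, transients $O(e^{-w(t)})$, with $w$ concave and superlogarithmic, are attainable on a non-null set of delays if and only if $\int_1^\infty w(t)t^{-2}dt<\infty$. This rules out exponential convergence and finite-dimensional protocols. Finally, agreement on a non-null set of reciprocal delays requires $2^{\nu-1}$ scalar signals on every edge of some spanning tree. For fixed $\omega T$, our construction meets this bound within a factor $O(\log\nu)$.

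**Index Terms.** Synchronization, delay systems, linear systems, fundamental limitations.

## I. Introduction

A standard way to make a group of agents follow a common periodic trajectory is to give each of them an oscillator and to couple the oscillators diffusively [2], [3]. The coupling signals cross a network and arrive late. When the target is a constant, such transmission delays are largely harmless [4]. Barkai and Morărescu [1] showed that periodic targets behave very differently. Under static diffusive coupling, a uniform delay in $(0,2\pi/\omega)$ prevents oscillators of frequency $\omega$ from agreeing on any nontrivial trajectory [1, Cor. IV.5]. They also found particular transmission dynamics under which the network agrees on a *different* frequency, and concluded that networked reference generators have to be redesigned.

The available remedies add information or weaken the goal. Known delays can be compensated by prediction [5]. Unknown delays can be handled by running consensus in a rotating frame [6], [1, Sec. IV-B], which is time-varying and presumes a common clock. The recent protocol of [7] needs no common clock, but each delay must attain a known lower bound. In delayed synchronization [8], the agents agree only up to time shifts. Nonlinear phase oscillators on regular graphs can lock in phase, at a shifted frequency, under a uniform delay [9]. A linear network appears to lack this option, since a pole moved by a delay has no evident reason to stay on the imaginary axis.

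We show that it can be made to stay there, and we find the cost. The frequency shift observed in [1] thereby becomes a remedy for the fragility proved there. For a uniform delay, it suffices to replace the static gain in the degree-normalized diffusive protocol by one stable irrational filter (Theorem III.2). Exact agreement is possible even if every edge of a known undirected graph has its own unknown delay, provided that it is the same in both directions (Theorem IV.1).

Three lower bounds show that these constructions leave little room for improvement. They apply to all LTI protocols that transmit state variables and have kernels with a finite first moment, under reciprocal delays or under a uniform delay on a digraph of period at least two. First, our delay ranges cannot be enlarged (Theorem V.1). Second, the attainable convergence rates are exactly those with a finite logarithmic integral, so that $e^{-t/\log^2t}$ is possible on a non-null set of delays and $e^{-t/\log t}$ is not (Theorem V.3). Third, reciprocal delays require exponentially many signals per link (Theorem V.2). To our knowledge, the constructions and the last two bounds are new.

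Several ingredients are borrowed. The symmetry in Lemma II.2 is a frequency-domain form of the shifting argument from clock synchronization [10], [11]. The role of the period of a graph in zero-lag synchronization is known for chaotic networks [12]. Losslessness as a protection against delay goes back to teleoperation [13]. The rational function (7) is a standard Padé approximant of the sign function [14]. The logarithmic integral enters through classical theorems of Ingham and Beurling [15]–[17].

Section II defines the protocols and translates agreement to the frequency domain. Sections III and IV contain the constructions, and Section V the lower bounds. Examples and concluding remarks follow in Sections VI and VII. Two technical lemmas are proved in the appendices.

### A. Notations and preliminaries

We write $\mathbb C_0$ and $\bar{\mathbb C}_0$ for the open and closed right half-planes, $\mathrm j$ for the imaginary unit, $\mathbb 1$ for the all-ones vector and $\mathbb T^n$ for the unit torus in $\mathbb C^n$. A hat denotes a Laplace transform, and $e^{-s\tau}$ is taken entrywise. "Null" and "almost every" refer to Lebesgue measure. The *period* of a strongly connected digraph is the greatest common divisor of its cycle lengths.

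A subset of $\mathbb C^n$ is *constructible* if it is a finite Boolean combination of algebraic sets. Its dimension is that of its Zariski closure, with $\dim\emptyset=-1$. It contains a nonempty Zariski-open subset of each irreducible component of this closure.

A *rate* is a continuous, increasing, concave function $w$ on $[0,\infty)$ with $w(0)=0$ and $w(t)/\log t\to\infty$. A rate is subadditive and satisfies $w(\epsilon t)\ge\min\{1,\epsilon\}w(t)$. Moreover, $t^me^{-\epsilon w(t)}$ is integrable for all $m\ge0$ and $\epsilon>0$. We set
$$I(w)=\int_1^\infty \frac{w(t)}{t^2}\,dt .$$

## II. Harmonic agreement in time and frequency domains

Consider $\nu\ge2$ agents on a strongly connected digraph without self-loops. Agent $i$ has a real vector $\xi_i$, which collects its plant and controller states, and a scalar output $y_i$. An edge from $l$ to $i$ carries finitely many *channels*. Channel $c$ transmits a real scalar $E_c\xi_l$ with a constant delay $\tau_c\ge0$. A *protocol* is a system
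$$\dot\xi_i=a_i*\xi_i+\sum_{c:\,l\to i}b_c*\big(E_c\xi_l(\cdot-\tau_c)\big),\qquad y_i=C_i\xi_i . \tag{1}$$
Here $a_i$ and $b_c$ are real matrix measures on $[0,\infty)$ whose total variations have finite mass and finite first moment. None of the data $a_i,b_c,E_c,C_i$ depends on the delays. Signals vanish for $t<0$, and $\xi(0)$ is arbitrary.

This class allows heterogeneous agents of any order, local delays, distributed memory and non-diffusive coupling. Received signals may be forwarded, but only through a state. We consider two delay models, each with a parameter $\tau\in[0,\infty)^n$.

- **(U) Uniform delay.** All channels have the same delay, so $n=1$. The period of the digraph is $p$.
- **(R) Reciprocal delays.** The graph is undirected and has $n$ edges. All channels on edge $e$, in both directions, have delay $\tau_e$.

**Definition II.1 (Harmonic agreement).** Protocol (1) reaches *harmonic agreement* at $\tau$, with frequency $\Omega>0$, if the following holds. For every $\xi(0)$ the solution is bounded and there is $q_0\in\mathbb C$ such that
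$$y_i(t)-\operatorname{Re}\big(q_0e^{\mathrm j\Omega t}\big)\to0\quad\text{for all } i, \tag{2}$$
and $q_0\ne0$ for some $\xi(0)$. Agreement is reached *at rate $w$* if the differences in (2) are $O(e^{-w(t)})$.

This is agreement in the sense of [1, Def. II.1], with bounded states and a sinusoidal trajectory. The frequency may depend on $\tau$.

### A. Frequency domain characterization

Transforming (1) gives $X(s,e^{-s\tau})\hat\xi(s)=\xi(0)$, where
$$X(s,z)=sI-\operatorname{diag}\{\hat a_i(s)\}-\sum_{e=1}^n z_eB_e(s). \tag{3}$$
Each channel $c:l\to i$ with delay parameter $\tau_e$ adds $\hat b_cE_c$ to block $(i,l)$ of $B_e$. Hence $\operatorname{rank}B_e$ is at most the number of these channels. The functions $\hat a_i$ and $B_e$ are bounded and continuously differentiable on $\bar{\mathbb C}_0$. With $C=\operatorname{diag}\{C_i\}$, define
$$\mathcal Y(\Omega,z)=C\ker X(\mathrm j\Omega,z),\qquad S_\Omega=\{z\in\mathbb C^n:\mathcal Y(\Omega,z)=\operatorname{span}\mathbb 1\}.$$
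Membership in $S_\Omega$ can be expressed by rank conditions. It is therefore constructible jointly in $z$ and the coefficients of $X(\mathrm j\Omega,\cdot)$.

**Lemma II.1.** *If (1) reaches harmonic agreement at $\tau$ with frequency $\Omega$, then $\mathcal Y(\Omega',e^{-\mathrm j\Omega'\tau})\subset\operatorname{span}\mathbb 1$ for every real $\Omega'$, and $e^{-\mathrm j\Omega\tau}\in S_\Omega$.*

*Proof.* Let $X_\epsilon$ be the value of $X(s,e^{-s\tau})$ at $s=\epsilon+\mathrm j\Omega'$. All solutions are bounded, so $X_\epsilon$ is invertible for $\epsilon>0$ and $\epsilon X_\epsilon^{-1}$ is bounded. Let $d$ be the difference of two rows of $C$. Since $d\,\xi(t)\to0$ for every solution, $\epsilon\, dX_\epsilon^{-1}\to0$ as $\epsilon\downarrow0$. If $X_0v=0$, then
$$dv=\big(\epsilon\, dX_\epsilon^{-1}\big)\,\frac{X_\epsilon-X_0}{\epsilon}\,v\to0,$$
which proves the inclusion. Now take $\Omega'=\Omega$ and an initial condition with $q_0\neq0$. Any limit point $v$ of $\epsilon X_\epsilon^{-1}\xi(0)$ satisfies $X_0v=0$, and (2) gives $Cv=\frac12q_0\mathbb 1$. ∎

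Each delay model has a finite group $\Gamma$ of vectors $\sigma\in\mathbb C^\nu$ with $\sigma_1=1$, acting on $z$.

- In (U), $\sigma_i=\rho^{\ell_i}$, where $\rho^p=1$ and $\ell_i$ is the length of any path from node 1 to node $i$. The action is $\sigma\cdot z=\rho z$, and $|\Gamma|=p$.
- In (R), $\sigma_i=\pm1$. The action is $(\sigma\cdot z)_e=\sigma_i\sigma_lz_e$ for $e=\{i,l\}$, and $|\Gamma|=2^{\nu-1}$.

**Lemma II.2.** *For $\sigma\in\Gamma$ and $\Sigma=\operatorname{diag}\{\sigma_iI\}$,*
$$X(s,\sigma\cdot z)=\Sigma X(s,z)\Sigma^{-1}. \tag{4}$$
*Consequently $\mathcal Y(\Omega,\cdot)=\operatorname{span}\sigma$ on $\sigma\cdot S_\Omega$, and the sets $\sigma\cdot S_\Omega$ are pairwise disjoint. If $|\Gamma|\ge2$, then $\dim S_\Omega\le n-1$.*

*Proof.* Conjugation by $\Sigma$ multiplies the term of a channel from $l$ to $i$ by $\sigma_i/\sigma_l$. The action multiplies its variable $z_e$ by the same factor, which gives (4). The next two claims follow from $C\Sigma=\operatorname{diag}\{\sigma_i\}C$. The last holds because two constructible sets of dimension $n$ must intersect. ∎

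**Remark II.1 (The frequency has to move).** Let $|\Gamma|\ge2$. By Lemmas II.1, II.2 and B.1, the delays at which a protocol agrees on a frequency from a given null set form a null set. Allowing $\Omega$ to depend on $\tau$ is thus unavoidable. ▽

## III. Diffusively coupled networks with a uniform delay

In this section and the next, the plants are planar oscillators in complex notation,
$$\dot x_i=\mathrm j\omega x_i+u_i,\qquad y_i=\operatorname{Re}x_i,\qquad\omega>0. \tag{5}$$
A complex filter is a real $2\times2$ system, and a complex message occupies two channels.

Fix a tolerance $\delta\in(0,\omega)$ and a rate $w$ with $I(w)<\infty$.

**Definition III.1 (Recovery).** A protocol for (5) *recovers the oscillation on $[0,T]^n$* if, for every $\tau$ in this set, it reaches harmonic agreement with
$$x_i(t)=q_0e^{\mathrm j\Omega t}+O(e^{-w(t)})\ \text{ for all } i,\qquad |\Omega-\omega|\le\delta,$$
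and if $\Omega=\omega$ when $\tau=0$.

Let $\mathcal A_0$ consist of the Laplace transforms of the measurable functions $\kappa:[0,\infty)\to\mathbb C$ for which $\kappa e^{mw}$ is bounded for every $m$. Put $\mathcal A=\mathbb C+\mathcal A_0$. Elements of $\mathcal A$ are stable, have bounded derivatives on $\bar{\mathbb C}_0$ and are continuous at infinity. Lemma A.1 collects their other properties, which we use throughout. A signal *has phasor $q$ at $\Omega$* if its transform lies in $q/(s-\mathrm j\Omega)+\mathcal A_0$. It then equals $qe^{\mathrm j\Omega t}+O(e^{-w(t)})$.

All our filters are built from a positive real function that is lossless on exactly one band.

**Lemma III.1.** *For every $\eta>0$ there is $\psi\in\mathcal A$ such that:*

1. *$(s+1)(1-\psi)\in\mathcal A$, and in particular $\psi(\infty)=1$;*
2. *$0\le\operatorname{Re}\psi\le1$ and $|\operatorname{Im}\psi|\le\eta$ on $\bar{\mathbb C}_0$, and $\operatorname{Re}\psi=0$ exactly on the band $\mathrm j[-1,1]$;*
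3. *on the band, $\psi(\mathrm j\alpha)=\mathrm jv(\alpha)$ with $v$ odd and $v'>0$.*

*Proof.* Since $I(w)<\infty$, there is a continuous, nonnegative, compactly supported function $\varphi_0$ of integral one whose Fourier transform is $O(e^{-mw(|t|)})$ for every $m$; see [15] and [16, §§1.3–1.4]. We may take it even. Let $r$ be the largest point of its support, and let $\varphi$ be its convolution with the indicator of $[-1-r,1+r]$. Then $0\le\varphi\le1$, and $\varphi=1$ exactly on $[-1,1]$.

Write $\varphi(\alpha)=\int_{\mathbb R}\kappa(t)e^{-\mathrm j\alpha t}dt$. The function $\kappa$ is real and even, has bounded derivatives, and is $O(e^{-mw(|t|)})$ for every $m$. Landau's inequality $\|\kappa'\|_\infty^2\le4\|\kappa\|_\infty\|\kappa''\|_\infty$ on $[t,\infty)$ gives the same decay for $\kappa'$. Hence
$$\psi_1(s)=1-2\int_0^\infty\kappa(t)e^{-st}dt$$
has property 1, by integration by parts. Its real part at $\mathrm j\alpha$ is $1-\varphi(\alpha)$. Its imaginary part is odd and bounded by $C_0\min\{|\alpha|,|\alpha|^{-1}\}$ for some $C_0$. Set
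$$\psi(s)=\frac1N\sum_{l=0}^{N-1}\psi_1(2^{-l}s).$$
Summing two geometric series gives $|\operatorname{Im}\psi|\le4C_0/N$ on the axis. For large $N$, property 2 follows from the strong maximum principle. By Hopf's lemma, $\operatorname{Re}\psi$ has a positive inward derivative on the band. The Cauchy–Riemann equations turn this into $v'>0$. ∎

We associate with $\psi$ the filter
$$H=\frac{1-\psi}{1+\psi}\in\mathcal A_0. \tag{6}$$
It satisfies $(s+1)H\in\mathcal A$, and its values lie within $2\eta$ of $[0,1]$. Also $|H|\le1$ on $\bar{\mathbb C}_0$, with equality exactly on the band, where $H(\mathrm j\alpha)=e^{-2\mathrm j\arctan v(\alpha)}$.

**Theorem III.2.** *Let $p\ge1$ and $0<T<2\pi/(p\omega)$. There is a filter $K\in\mathcal A$ such that, on every strongly connected digraph of period $p$, the protocol*
$$\hat u_i=\frac{K(s)}{d_i}\sum_{l\to i}\big(e^{-s\tau}\hat x_l-\hat x_i\big),$$
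*where $d_i$ is the in-degree, recovers the oscillation on $[0,T]$.*

*Proof.* Put $\theta_0=\omega T/2<\pi/p$ and apply Lemma III.1 with $2\eta<\pi/p-\theta_0$. As $0<2\arctan v(1)\le2\eta$, there is a positive integer $N$ for which $\phi(\alpha)=2N\arctan v(\alpha)$ satisfies
$$\theta_1:=\phi(1)\in(\theta_0,\pi/p).$$
Define $\alpha_0\in(0,1)$ by $\phi(\alpha_0)=\theta_0$. Choose $\epsilon>0$ with $2\epsilon\le\delta$ and $2\epsilon T<\theta_1-\theta_0$, and set
$$f(s)=e^{\mathrm j\theta_0}H\Big(\mathrm j\alpha_0+\frac{s-\mathrm j\omega}{\epsilon}\Big)^N .$$

Let $P$ be the row-normalized adjacency matrix and let $\tau\in[0,T]$. We locate the zeros of $\det(I-fe^{-s\tau}P)$ in $\bar{\mathbb C}_0$. By the Perron–Frobenius theorem, the $p$th roots of unity are simple eigenvalues of $P$, and all other eigenvalues lie in the open unit disc. Moreover, $|fe^{-s\tau}|<1$ except at $s=\mathrm j\omega+\mathrm j\epsilon(\alpha-\alpha_0)$ with $|\alpha|\le1$. At these points $fe^{-s\tau}=e^{-\mathrm j\Theta(\alpha)}$, where
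$$\Theta(\alpha)=\phi(\alpha)+\big[\omega\tau-\theta_0+\epsilon\tau(\alpha-\alpha_0)\big].$$
The bracket has modulus less than $\theta_1$. Therefore
$$\Theta(-1)<0<\Theta(1),\qquad|\Theta|<2\theta_1<2\pi/p,\qquad\Theta'>0 .$$
So the determinant has exactly one zero $\mathrm j\Omega$ in $\bar{\mathbb C}_0$. It is simple, comes from the eigenvalue $1$, and satisfies $|\Omega-\omega|\le\delta$. For $\tau=0$ it is $\mathrm j\omega$.

In particular, the only zero of $1-f$ in $\bar{\mathbb C}_0$ is a simple zero at $\mathrm j\omega$. By Lemma A.1, the zero-free function $g=(1-f)/(s-\mathrm j\omega)$ lies in $\mathcal A_0$, and $U=(s-\mathrm j\omega+1)g$ is invertible in $\mathcal A$. Define
$$K=f/g=(s-\mathrm j\omega+1)f\,U^{-1}\in\mathcal A .$$
Then $s-\mathrm j\omega+K=1/g$, and the closed loop is
$$\hat x=(I-fe^{-s\tau}P)^{-1}g\,x(0).$$
The kernel of $I-fe^{-s\tau}P$ at $\mathrm j\Omega$ is $\operatorname{span}\mathbb 1$. By Lemma A.1(d), $x$ has phasor $q_0\mathbb 1$ at $\Omega$, with $q_0\ne0$ for some $x(0)$. ∎

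**Remark III.1.** The necessary condition of [1, Thm. III.1] becomes $\lambda+K(\lambda)(1-e^{-\lambda\tau})=\mathrm j\omega$ for this protocol. With $K=1$, a small delay pushes the root $\lambda$ into the left half-plane. With the filter above, the root slides along the imaginary axis. ▽

## IV. Networks with reciprocal delays

In model (R), one frequency has to absorb many unknown delays. We first convert each unknown phase into an unknown real gain close to one. We then close a loop whose only undamped mode contains every product of these gains.

**Theorem IV.1.** *Consider model (R) on any connected graph, and let $0<T<\pi/\omega$. Let $k$ be the least positive integer with*
$$\tan^{2k}(\omega T/4)\le\frac1{25(\nu-1)} .$$
*For any spanning tree, there is a protocol (1) for the plants (5) that recovers the oscillation on $[0,T]^n$. It uses only the edges of the tree, with at most $16k\,2^{\nu-1}$ channels on each.*

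*Proof.* Discard the other edges, so that $n=\nu-1$. Every filter $G$ inserted below satisfies $(s+1)G\in\mathcal A$. We realize it by a state obeying $\dot\xi=-\xi+\tilde g*(\text{input})$, where $\tilde g$ has transform $(s+1)G$. Only such states are transmitted, so the protocol has the form (1). The initial state adds $\xi(0)/(s+1)\in\mathcal A_0$ to the output of the filter.

*Step 1: relays with real gain.* Let
$$Q(\zeta)=\frac{(1+\zeta)^{2k}-(1-\zeta)^{2k}}{(1+\zeta)^{2k}+(1-\zeta)^{2k}},\qquad Q(e^{\mathrm j\theta})=\frac{1-(-1)^k\tan^{2k}(\theta/2)}{1+(-1)^k\tan^{2k}(\theta/2)} . \tag{7}$$
The zeros of the denominator of $Q$ are imaginary and nonzero. Since $\theta_0=\omega T/2<\pi/2$, the sector $\{re^{\mathrm j\theta}:0\le r\le1,\ |\theta|\le\theta_0\}$ has a compact neighborhood $Z$ that contains none of them. With $H$ as in (6), set
$$h(s)=e^{\mathrm j\theta_0}H\Big(\frac{s-\mathrm j\omega}{\epsilon_1}\Big),\qquad\zeta_e(s)=h(s)e^{-s\tau_e}.$$
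For $\lambda=(s-\mathrm j\omega)/\epsilon_1\in\bar{\mathbb C}_0$ and $\tau_e\in[0,T]$,
$$\big|\zeta_e(s)-e^{\mathrm j(\theta_0-\omega\tau_e)}H(\lambda)\big|\le\epsilon_1T\sup_{\lambda\in\bar{\mathbb C}_0}|\lambda H(\lambda)| .$$
Choosing first $\eta$ and then $\epsilon_1$ small, we make all values of $\zeta_e$ lie in $Z$. Hence $g_e=Q(\zeta_e)$ belongs to $\mathcal A_0$, and $g_e$ and $g_e'$ are bounded on $\bar{\mathbb C}_0$ uniformly in $\tau_e$. From (7), $H(0)=1$ and the choice of $k$,
$$g_e(\mathrm j\Omega)\in\mathbb R\ \text{ if }|\Omega-\omega|\le\epsilon_1,\qquad|g_e(\mathrm j\omega)-1|\le\frac2{25n-1}\le\frac1{12n}. \tag{8}$$

The two ends of $e$ can implement $g_e$ without knowing $\tau_e$. They use signals $\beta_0,\dots,\beta_{2k}$, the even ones held by the sender and the odd ones by the receiver. For $l<2k$, the holder of $\beta_l$ filters it by $h$ and transmits the result, which arrives as $\beta_{l+1}$. Given an input $\beta_{\rm in}$, they form
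$$\beta_0=\beta_{\rm in}-\sum_{l=1}^k\binom{2k}{2l}\beta_{2l},\qquad\beta_{\rm out}=\sum_{l=0}^{k-1}\binom{2k}{2l+1}\beta_{2l+1}.$$
Then $\hat\beta_{\rm out}\in g_e\hat\beta_{\rm in}+\mathcal A_0$, and all internal signals have transforms in $\mathcal A\hat\beta_{\rm in}+\mathcal A_0$. We call this device a *relay*. It uses $4k$ channels and has the same gain $g_e$ in either direction.

*Step 2: a tour of the tree.* Agent 1 holds a vector $r=(r_J)$ indexed by the $2^n$ sets $J$ of edges. All its coordinates are relayed along a closed walk that crosses every edge twice. Just before the first crossing of $e$, the current holder replaces each pair $(r_J,r_{J\cup\{e\}})$, $e\notin J$, of the travelling vector by
$$\tfrac12\big(r_J+r_{J\cup\{e\}},\ \ g_e^2r_J+r_{J\cup\{e\}}\big).$$
It obtains $g_e^2r_J$ by relaying $r_J$ across $e$ and back. The transfer matrix of the tour is
$$W=\bigotimes_e\frac{g_e^2}2\begin{bmatrix}1&1\\g_e^2&1\end{bmatrix},$$
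and its eigenvalues are
$$\mu_J=\prod_eg_e^2\ \prod_{e\notin J}\frac{1+g_e}2\ \prod_{e\in J}\frac{1-g_e}2 .$$
The vector $V$ with entries $V_J=\prod_{e\in J}g_e$ is an eigenvector for $\mu_\emptyset$. By (8), the numbers $\mu_J(\mathrm j\omega)$ are real. Since $(1-\frac1{12n})^{3n}\ge\frac34$ and $(1+\frac1{12n})^{3n}<\frac43$,
$$\mu_\emptyset(\mathrm j\omega)\in[\tfrac34,\tfrac43],\qquad|\mu_J(\mathrm j\omega)|\le\tfrac14\ \text{ for }J\ne\emptyset. \tag{9}$$

*Step 3: a filter that tolerates an unknown real gain.* Take a new $\psi$ from Lemma III.1 with $\eta=1/8$. Put $\Lambda=(1+v(1)^2)/(2v(1))>4$ and
$$F=\frac{1-\psi^2}{1-\psi^2+\mathrm j\Lambda\psi},\qquad\chi_\mu=1-\mu F=\frac{(1-\mu)(1-\psi^2)+\mathrm j\Lambda\psi}{1-\psi^2+\mathrm j\Lambda\psi}.$$
Let $\mu$ be real with $|1-\mu|\le2$. In the variable $\vartheta=\psi/\mathrm j$, the numerator of $\chi_\mu$ is $(1-\mu)(1+\vartheta^2)-\Lambda\vartheta$, which has only real roots. It can therefore vanish only on the band, and does so exactly where
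$$\gamma(\alpha):=\frac{\Lambda v(\alpha)}{1+v(\alpha)^2}=1-\mu .$$
The function $\gamma$ increases from $-\frac12$ to $\frac12$ with positive derivative.

The case $\mu=0$ shows that the denominator of $F$ has no zero in $\bar{\mathbb C}_0$. It equals $\mathrm j\Lambda$ at infinity, so $F\in\mathcal A_0$ and $(s+1)F\in\mathcal A$. On the band, $F=1/(1-\gamma)$ is real. For $|\mu|\le\frac14$, the function $\chi_\mu$ has no zero in $\bar{\mathbb C}_0$. For $\mu\in[\frac34,\frac43]$ it has exactly one, at a point $\mathrm j\alpha_\mu$ with $|\gamma(\alpha_\mu)|\le\frac13$. There $\chi_\mu'=\mathrm j\mu\gamma'/(1-\gamma)^2$ has positive imaginary part.

Since $\chi_\mu(\infty)=1$, compactness gives $r_0,c_0>0$, independent of $\mu$, with the following properties.

- If $|\mu|\le\frac14$, then $|\chi_\mu|\ge c_0$ on $\bar{\mathbb C}_0$.
- If $\mu\in[\frac34,\frac43]$, the half-disc $\mathcal D_\mu=\{\lambda\in\bar{\mathbb C}_0:|\lambda-\mathrm j\alpha_\mu|\le r_0\}$ has its diameter in the band. Moreover, $\operatorname{Im}\chi'_\mu\ge c_0$ on $\mathcal D_\mu$, and $|\chi_\mu(\lambda)|\ge c_0$ for $|\lambda-\mathrm j\alpha_\mu|\ge r_0$.

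*Step 4: closing the loop.* Let $\alpha_0$ be $\alpha_\mu$ for the value $\mu$ that $\mu_\emptyset(\mathrm j\omega)$ takes at $\tau=0$. Agent 1 generates $r$ by passing the returning vector through
$$f(s)=F(\lambda),\qquad\lambda=\mathrm j\alpha_0+\frac{s-\mathrm j\omega}\epsilon,\qquad2\epsilon\le\min\{\epsilon_1,\delta\}.$$
Then $(I-fW)\hat r$ has entries in $\mathcal A_0$. It equals $r(0)/(s+1)$ if all other initial states are zero. Also $\det(I-fW)=\prod_J(1-f\mu_J)$.

Fix $J$ and put $\mu=\mu_J(\mathrm j\omega)$. As a function of $\lambda$, the factor $1-f\mu_J$ differs from $\chi_\mu$ by
$$F(\lambda)\big[\mu_J(\mathrm j\omega)-\mu_J\big(\mathrm j\omega+\epsilon(\lambda-\mathrm j\alpha_0)\big)\big].$$
Both $\mu_J'$ and $(\lambda-\mathrm j\alpha_0)F(\lambda)$ are bounded. So this difference is $O(\epsilon)$ on $\bar{\mathbb C}_0$, and its derivative is $O(\epsilon)$ on bounded sets, uniformly in $\tau\in[0,T]^n$. Fix $\epsilon$ so small that the difference is below $c_0$ everywhere and its derivative is below $c_0$ on all the half-discs.

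By (9), the factors with $J\neq\emptyset$ have no zeros, and $1-f\mu_\emptyset$ has none outside $\mathcal D_\mu$. On the convex set $\mathcal D_\mu$ its derivative has positive imaginary part, so it is injective there. On the diameter it is real, by (8), and it changes sign because $\chi_\mu$ does. Thus $\det(I-fW)$ has exactly one zero in $\bar{\mathbb C}_0$. This zero is simple and has the form $\mathrm j\Omega$ with $|\Omega-\omega|\le\delta$. The choice of $\alpha_0$ gives $\Omega=\omega$ for $\tau=0$. By Lemma A.1(d), $r$ has phasor $qV(\mathrm j\Omega)$, with $q\ne0$ for some initial condition.

*Step 5: the outputs.* Let $J_i$ be the set of edges on the path from agent 1 to agent $i$. Relay along this path the coordinate of $r$ indexed by the complement of $J_i$. The signal $\bar x_i$ that arrives has phasor
$$q\prod_{e\notin J_i}g_e(\mathrm j\Omega)\prod_{e\in J_i}g_e(\mathrm j\Omega)=q\prod_eg_e(\mathrm j\Omega),$$
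which does not depend on $i$. The last product is nonzero because $f\mu_\emptyset=1$ at $\mathrm j\Omega$. With $u_i=\bar x_i-x_i$, every plant filters $\bar x_i$ by the same stable function $1/(s-\mathrm j\omega+1)$. Hence all $x_i$ have a common phasor. Every other state also has a phasor, and so is bounded.

An edge carries $2\cdot2^n$ relays for the tour, $2^n$ for the terms $g_e^2r_J$, and at most $n$ for the outputs. This makes at most $4\cdot2^n$ relays, or $16k\,2^n$ channels. ∎

## V. Limits of LTI protocols

The two constructions have a bounded delay range and subexponential convergence guarantees, and the second is exponentially large. We now show that these features cannot be avoided by any protocol (1), whatever the plants. Throughout the section we assume $|\Gamma|\ge2$, that is, model (R) or model (U) with $p\ge2$.

### A. Delay range

**Theorem V.1.** *Let $T^*=2\pi/(p\omega)$ in model (U) with $p\ge2$, and $T^*=\pi/\omega$ in model (R). A protocol that reaches harmonic agreement with frequency $\omega$ at $\tau=0$ fails to reach harmonic agreement, with any frequency, at some $\tau\in[0,T^*]^n$.*

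*Proof.* By Lemma II.1, $z_0=(1,\dots,1)\in S_\omega$. In both models there are $\sigma\in\Gamma\setminus\{\mathbb 1\}$ and $\tau\in\{0,T^*\}^n$ with $\sigma\cdot z_0=e^{-\mathrm j\omega\tau}$. Lemma II.2 gives $\mathcal Y(\omega,e^{-\mathrm j\omega\tau})=\operatorname{span}\sigma$. By Lemma II.1, this excludes agreement at $\tau$. ∎

### B. Number of channels

**Theorem V.2.** *In model (R), suppose that a protocol reaches harmonic agreement on a non-null set of delays. Then there is a spanning tree each of whose edges carries at least $2^{\nu-1}$ channels, both directions counted.*

*Proof.* By Lemmas II.1, II.2 and B.1, the frequencies with $\dim S_\Omega=n-1$ form a non-null set. The function $\det X(s,0)/(s+1)^{\dim\xi}$ is a nonzero element of $H_\infty$, so it vanishes only on a null subset of the axis. We can thus fix $\Omega$ such that $\dim S_\Omega=n-1$ and the polynomial $D_0(z)=\det X(\mathrm j\Omega,z)$ is nonzero.

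There is an irreducible polynomial $\Phi$ such that $S_\Omega$ contains a nonempty Zariski-open subset of $\{\Phi=0\}$. Since $D_0$ vanishes on $S_\Omega$, $\Phi$ divides $D_0$. By (4), $D_0$ is invariant under $\Gamma$, so each of the $2^{\nu-1}$ irreducible polynomials $\Phi(\sigma\cdot z)$ divides it. No two of them are proportional. Otherwise one irreducible hypersurface would contain two disjoint nonempty Zariski-open subsets, by Lemma II.2. Hence
$$\prod_{\sigma\in\Gamma}\Phi(\sigma\cdot z)\quad\text{divides}\quad D_0(z).$$

If $z_e$ occurs in $\Phi$, then $D_0$ has degree at least $2^{\nu-1}$ in $z_e$. By (3), this degree is at most $\operatorname{rank}B_e(\mathrm j\Omega)$, and hence at most the number of channels on $e$.

It remains to see that the edges occurring in $\Phi$ connect all nodes. If some cut contained none of them, the element $\sigma\ne\mathbb 1$ that changes sign across this cut would satisfy $\Phi(\sigma\cdot z)=\Phi(z)$. We have just excluded this. ∎

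For $0<T<\pi/\omega$, the least total number of channels needed to recover the oscillation on $[0,T]^n$ therefore lies between $(\nu-1)2^{\nu-1}$ and $16k(\nu-1)2^{\nu-1}$, on every connected graph. For fixed $\omega T$ we have $k=O(\log\nu)$. If $\tan(\omega T/4)\le1/(5\sqrt{\nu-1})$, then $k=1$ and the bounds differ by a factor of 16.

### C. Convergence rate

We use Beurling's uniqueness theorem [17, Ch. VII.B] in the following form. Suppose that a finite complex measure $m$ on $\mathbb R$ satisfies
$$\int_1^\infty\frac1{r^2}\log\frac1{|m|(\{|t|>r\})}\,dr=\infty .$$
If its Fourier transform vanishes on a set of positive measure, then $m=0$.

The next theorem makes no further assumption on the kernels of the protocol. Its hypothesis concerns only the disagreement between two neighbors.

**Theorem V.3.** *Assume $|\Gamma|\ge2$. Let $w$ be a rate with $I(w)=\infty$, and fix an edge from $l$ to $i$. For any protocol (1), the set $\mathcal T$ of delays at which it reaches harmonic agreement with*
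$$y_i(t)-y_l(t)=O(e^{-w(t)})\quad\text{for every }\xi(0)$$
*is null.*

*Proof.* Consider the finite complex measures on $\mathbb R$ with $|m|(\{|t|>r\})=O(e^{-\epsilon w(r)})$ for some $\epsilon>0$. Let $\mathcal B$ be the set of their Fourier transforms. Since $w(r/2)\ge w(r)/2$, it is an algebra. Its elements are smooth, and it is closed under complex conjugation. By Beurling's theorem, a nonzero element of $\mathcal B$ vanishes only on a null set.

Let $\mathcal B_+$ be the algebra of Laplace transforms of those measures that are supported on $[0,\infty)$. It contains the delays $e^{-s\tau_e}$ and the transform of every bounded function that is $O(e^{-w})$. It is a subring of the ring $\mathcal H$ of $H_\infty$ functions continuous on $\bar{\mathbb C}_0$. Let $\mathcal K\subset\mathcal M$ be the fields of fractions of $\mathcal B_+$ and $\mathcal H$.

Suppose that $\mathcal T$ is not null. The amplitude $q_0$ is linear in $\xi(0)$. After passing to a non-null subset of $\mathcal T$, we may therefore fix a coordinate vector $\xi(0)$ for which $q_0\ne0$ at every $\tau\in\mathcal T$. Let $o$ be the agent that owns this coordinate. Put $D_0=\det X\in\mathcal M[z]$, and let $R_1,\dots,R_\nu\in\mathcal M(z)$ be the entries of $CX(s,z)^{-1}\xi(0)$.

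*Step 1: $R_i$ has coefficients in $\mathcal K$.* Write $R=R_i-R_l=N_0/D_0$ with $N_0\in\mathcal M[z]$. For $\tau\in\mathcal T$, the transform $\hat d_\tau(s)=R(s,e^{-s\tau})$ of the disagreement lies in $\mathcal B_+$. Consider the equations
$$\tilde D(s,e^{-s\tau})\,\hat d_\tau(s)=\tilde N(s,e^{-s\tau}),\qquad\tau\in\mathcal T,$$
for polynomials $\tilde D,\tilde N$ in $z$ of degree at most $\max\{\deg D_0,\deg N_0\}$. This is a homogeneous linear system over $\mathcal K$ in finitely many unknowns. It has the nonzero solution $(D_0,N_0)$ over $\mathcal M$, and hence a nonzero solution $(\tilde D,\tilde N)$ over $\mathcal K$. Clear its denominators.

For fixed real $s>0$, the polynomial $\tilde DN_0-\tilde ND_0$ vanishes on the non-null set $\{e^{-s\tau}:\tau\in\mathcal T\}\subset\mathbb R^n$, so it is zero. By analyticity in $s$, we get $\tilde DN_0=\tilde ND_0$. Thus $\tilde D\neq0$ and $R\in\mathcal K(z)$.

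Choose $\sigma\in\Gamma$ with $\sigma_i\ne\sigma_l$. By (4), $\sigma_oR(s,\sigma\cdot z)=\sigma_iR_i(s,z)-\sigma_lR_l(s,z)$. Therefore
$$R_i(s,z)=\frac{\sigma_oR(s,\sigma\cdot z)-\sigma_lR(s,z)}{\sigma_i-\sigma_l}\in\mathcal K(z).$$

*Step 2: the denominator of $R_i$.* Write $R_i=N/D$ with $N,D\in\mathcal B_+[z]$ coprime over $\mathcal K$, and set $D_\Omega(z)=D(\mathrm j\Omega,z)$. Let $\tau\in\mathcal T$ have agreement frequency $\Omega$. On $\mathbb C_0$ we have $D(s,e^{-s\tau})\hat y_i(s)=N(s,e^{-s\tau})$. The right side is bounded, whereas $\epsilon\hat y_i(\epsilon+\mathrm j\Omega)\to q_0/2\neq0$ as $\epsilon\downarrow0$. Hence
$$D_\Omega(e^{-\mathrm j\Omega\tau})=0. \tag{10}$$

Coprime polynomials remain coprime over an extension field, so $D$ divides $D_0$ in $\mathcal M[z]$. That is, $gD_0=DG$ for some nonzero $g\in\mathcal H$ and some $G\in\mathcal H[z]$. For large $\Omega$ the term $sI$ dominates in (3), so $D_0(\mathrm j\Omega,\cdot)$ has no zero in the closed unit polydisc. Since $g(\mathrm j\Omega)\ne0$ almost everywhere,
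$$D_\Omega\text{ has no zero in the closed unit polydisc, for almost every large }\Omega. \tag{11}$$

*Step 3: from high frequencies to all frequencies.* Write $D=\sum_\beta d_\beta(s)z^\beta$. Let $m_e$ be its degree in $z_e$, put $m=(m_1,\dots,m_n)$, and define the reflected polynomial
$$D^*_\Omega(z)=\sum_\beta\overline{d_\beta(\mathrm j\Omega)}\,z^{m-\beta}.$$
On $\mathbb T^n$ it has the same zeros as $D_\Omega$. By (11), $d_0\ne0$. So for almost every $\Omega$, both polynomials have degree exactly $m_e$ in each $z_e$.

For each $e$ with $m_e\ge1$, form the Sylvester resultant of $D_\Omega$ and $D_\Omega^*$ with respect to $z_e$. It is a polynomial in the other variables, and its coefficients, as functions of $\Omega$, belong to $\mathcal B$. We claim that they are not all zero. Take a large $\Omega$ at which (11) holds and the degrees are exact. Fix the other variables on the unit circle so that the leading coefficient of $D_\Omega$ in $z_e$ does not vanish. The roots of $D_\Omega$ in $z_e$ then lie outside the closed unit disc. Those of $D_\Omega^*$ are their reflections and lie inside it. The resultant is nonzero at this point, as claimed.

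By Beurling's theorem, each of these resultants is a nonzero polynomial for almost every $\Omega$. For almost every $\Omega$, then, $D_\Omega$ and $D^*_\Omega$ have no common factor, and their common zero set has dimension at most $n-2$. Together with Lemma II.2, this shows that
$$V_\Omega=S_\Omega\cap\{D_\Omega=D_\Omega^*=0\}$$
satisfies the hypotheses of Lemma B.1. By Lemma II.1 and (10), every $\tau\in\mathcal T$ has $e^{-\mathrm j\Omega\tau}\in V_\Omega$ for some $\Omega>0$. Hence $\mathcal T$ is null, a contradiction. ∎

**Corollary V.4.** *Assume $|\Gamma|\ge2$.*

1. *Given a rate $w$, some protocol (1) reaches harmonic agreement at rate $w$ on a non-null set of delays if and only if $I(w)<\infty$.*
2. *A protocol (1) with compactly supported kernels, and in particular one with finite-dimensional agents, reaches harmonic agreement only on a null set of delays.*

*Proof.* The first statement combines Theorems III.2, IV.1 and V.3. In the second, the closed loop is a retarded equation with bounded delay. Each solution is then the sum of an exponential polynomial with exponents in $\bar{\mathbb C}_0$ and an exponentially decaying term [18, Ch. 7]. A disagreement that tends to zero therefore does so exponentially. Apply Theorem V.3 with the rate $w(t)=t/\log(e+t)$. ∎

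### D. Discussion

Corollary V.4 locates the boundary of the fragility found in [1]. When $|\Gamma|\ge2$ it extends, for almost every delay, from static diffusive coupling to all finite-dimensional protocols (1) and to all protocols (1) that converge exponentially. It ends exactly where the logarithmic integral becomes finite. Informally, a pole can slide along the axis only if the loop is lossless on a band. Fast decay would propagate this property to high frequencies, where a strictly proper loop cannot have it.

The lower bounds do not reflect a lack of information. Round-trip delays can be measured with time stamps [11], and in model (R) they determine the one-way delays. The exponential number of channels is a cost of the LTI structure (1).

**Remark V.1 (The remaining delay models).** The assumption $|\Gamma|\ge2$ is needed. If $p=1$, there are walks of one common length from agent 1 to all agents. Forwarding a free oscillation along them, through the same stable first-order filter at each hop, gives exponential agreement for every uniform delay.

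Reciprocity is needed as well. If each directed edge has an independent delay, then (4) holds for all nonzero complex $\sigma_i$, with $z_e$ multiplied by $\sigma_i/\sigma_l$. The proof of Theorem V.2 would give infinitely many non-proportional factors of $D_0$, so harmonic agreement is confined to a null set. This parallels the impossibility results of [10], [11]. ▽

## VI. Examples

### A. Three oscillators on a triangle

The first simulations in [1, Sec. V-A] use $\omega=1$ and the complete graph on three nodes. With static coupling, the oscillation dies out for $\tau=0.1$ and $\tau=0.9$. This graph has period one. Theorem III.2 with $T=6$ gives a single filter $K$ for which the diffusive protocol agrees on an undamped sinusoid for every $\tau\in[0,6]$. Its frequency can be kept as close to $1$ as desired.

If one edge is removed, the period becomes two. Every $T<\pi$ is still attainable, but by Theorem V.1 no protocol with nominal frequency $1$ covers $[0,\pi]$. By Corollary V.4, transients $O(e^{-t/\log^2t})$ are attainable on $[0,T]$, while transients $O(e^{-t/\log t})$ occur only on a null set of delays.

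### B. Twenty oscillators

Let $\nu=20$ and $\omega T=1$, on any connected undirected graph. If the delay is uniform, Theorem III.2 uses four channels per edge. If the reciprocal delays vary independently over intervals, however short, then nineteen edges must each carry at least $2^{19}=524{,}288$ channels. Since $\tan^6(1/4)<1/475<\tan^4(1/4)$, Theorem IV.1 applies with $k=3$ and uses at most 48 times this number.

## VII. Concluding remarks

Exact agreement of linear oscillators on an undamped sinusoid can survive unknown uniform or reciprocal transmission delays, without a common clock and with an arbitrarily small change of frequency. For reciprocal delays, and for a uniform delay on a digraph of period at least two, we found the exact delay range and the exact set of convergence rates of the protocols (1). For reciprocal delays we also found the number of channels up to the factor $16k$.

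The constructions are existence results. They require exact irrational filters, and no robustness to channel gain errors or time-varying delays is claimed. We do not know whether the factor $k=O(\log\nu)$ is necessary for fixed $\omega T$.

## Appendix A. The algebra $\mathcal A$

**Lemma A.1.** *Let $w$ be a rate with $I(w)<\infty$, and let $\Omega$ be real.*

*(a) $\mathcal A$ is an algebra containing all proper stable rational functions. The set $\mathcal A_0$ is an ideal and is invariant under multiplication by $e^{-s\tau}$, $\tau\ge0$. Both are invariant under $s\mapsto(s-\mathrm j\Omega)/\epsilon$, $\epsilon>0$.*

*(b) If $G\in\mathcal A$ has no zero in $\bar{\mathbb C}_0\cup\{\infty\}$, then $1/G\in\mathcal A$.*

*(c) If $G\in\mathcal A$, then $(G(s)-G(\mathrm j\Omega))/(s-\mathrm j\Omega)\in\mathcal A_0$. In particular, $G$ maps a signal with phasor $q$ at $\Omega$ to one with phasor $G(\mathrm j\Omega)q$.*

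*(d) Let $M$ be a square matrix over $\mathcal A$ with $M(\infty)=I$. Suppose that $\mathrm j\Omega$ is the only zero of $\det M$ in $\bar{\mathbb C}_0$ and that it is simple, meaning $(\det M)'(\mathrm j\Omega)\neq0$. Then $\ker M(\mathrm j\Omega)$ is one-dimensional. There is a matrix $\Pi$ with this range such that $M^{-1}g$ has phasor $\Pi g(\mathrm j\Omega)$ at $\Omega$, for every vector $g$ over $\mathcal A_0$.*

*Proof.* The ratio $w(t)/t$ is nonincreasing, so $I(w)<\infty$ forces it to tend to zero. Part (a) follows from this and the properties of rates listed in Section I-A.

For (b), normalize $G=1+\hat\kappa$. We use Gelfand's weighted form of the Paley–Wiener theorem [19, Ch. 4]. Let $\varrho\ge1$ be a continuous submultiplicative weight with $t^{-1}\log\varrho(t)\to0$. If $\kappa\in L^1(\varrho)$ and $1+\hat\kappa$ has no zero in $\bar{\mathbb C}_0$, then $(1+\hat\kappa)^{-1}=1-\hat r$ with $r\in L^1(\varrho)$. Apply this with $\varrho=e^{mw}$ for each $m$. The identity $r=\kappa-\kappa*r$ gives
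$$\|re^{mw}\|_\infty\le\|\kappa e^{mw}\|_\infty\big(1+\|re^{mw}\|_1\big)<\infty .$$

For (c), if $G=G(\infty)+\hat\kappa$, the quotient is the transform of $-\int_t^\infty\kappa(u)e^{\mathrm j\Omega(t-u)}du$. This function has the required decay.

For (d), the function $U=\big(1+\frac1{s-\mathrm j\Omega}\big)\det M$ lies in $\mathcal A$ by (c) and is invertible by (b). We have
$$M^{-1}g=\Big(1+\frac1{s-\mathrm j\Omega}\Big)U^{-1}\operatorname{adj}(M)\,g .$$
By (c), this has the stated phasor with $\Pi=\operatorname{adj}M(\mathrm j\Omega)/U(\mathrm j\Omega)$. Jacobi's formula $(\det M)'=\operatorname{tr}(\operatorname{adj}(M)M')$ shows that $\Pi\ne0$. Hence $M(\mathrm j\Omega)$ has corank one, and the range of $\Pi$ is its kernel. ∎

## Appendix B. Null sets of delays

**Lemma B.1.** *Let $V\subset\mathbb C^N\times\mathbb C^n$ be constructible, let $a:(0,\infty)\to\mathbb C^N$ be continuously differentiable, and put $V_\Omega=\{z:(a(\Omega),z)\in V\}$. Let $O\subset(0,\infty)$. Suppose that $\dim V_\Omega\le n-1$ for all $\Omega\in O$, and $\dim V_\Omega\le n-2$ for almost every $\Omega\in O$. Then*
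$$\{\tau\in\mathbb R^n:e^{-\mathrm j\Omega\tau}\in V_\Omega\text{ for some }\Omega\in O\}$$
*is null.*

*Proof.* The set $V\cap(\mathbb C^N\times\mathbb T^n)$ is real semialgebraic. By $C^1$ cell decomposition [20, Ch. 7, §3], it is a finite union of sets
$$\{(b,g(b,\theta)):b\in B,\ \theta\in(0,1)^d\}.$$
Here $B$ is a $C^1$ cell, $g$ is $C^1$ and hence locally Lipschitz, and $d$ is the real dimension of the fibers of the set over $B$. Fix one such set, and let $O_B=O\cap a^{-1}(B)$.

The torus is totally real, so $d\le\dim V_\Omega$ for $\Omega\in O_B$. If $O_B$ is nonempty, it follows that either $d\le n-2$, or $d=n-1$ and $O_B$ is null. In both cases $O_B\times(0,1)^d$ has $n$-dimensional Hausdorff measure zero. The corresponding delays are covered by its images under countably many local branches of
$$(\Omega,\theta)\mapsto\mathrm j\,\Omega^{-1}\log g(a(\Omega),\theta).$$
These maps are locally Lipschitz, so the images are null. ∎

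## References

[1] G. Barkai and I.-C. Morărescu, "How network perturbations distort agreement trajectories in LTI multi-agent systems," arXiv:2607.18913, 2026.

[2] L. Scardovi and R. Sepulchre, "Synchronization in networks of identical linear systems," *Automatica*, vol. 45, no. 11, pp. 2557–2562, 2009.

[3] P. Wieland, R. Sepulchre, and F. Allgöwer, "An internal model principle is necessary and sufficient for linear output synchronization," *Automatica*, vol. 47, no. 5, pp. 1068–1074, 2011.

[4] U. Münz, A. Papachristodoulou, and F. Allgöwer, "Delay robustness in consensus problems," *Automatica*, vol. 46, no. 8, pp. 1252–1265, 2010.

[5] M. Lu and L. Liu, "Distributed feedforward approach to cooperative output regulation subject to communication delays and switching networks," *IEEE Trans. Automat. Control*, vol. 62, no. 4, pp. 1999–2005, 2017.

[6] M. Lu and L. Liu, "Consensus of linear multi-agent systems subject to communication delays and switching networks," *Int. J. Robust Nonlinear Control*, vol. 27, no. 9, pp. 1379–1396, 2017.

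[7] S. Han, B. Hou, and C. J. Ong, "Output consensus on periodic references for constrained multi-agent systems under a switching network," arXiv:2601.03767, 2026.

[8] Z. Liu, A. Saberi, A. A. Stoorvogel, and R. Li, "Delayed state synchronization of continuous-time multi-agent systems in the presence of unknown communication delays," arXiv:1903.05794, 2019.

[9] M. G. Earl and S. H. Strogatz, "Synchronization in oscillator networks with delayed coupling: A stability criterion," *Phys. Rev. E*, vol. 67, 036204, 2003.

[10] J. Lundelius and N. Lynch, "An upper and lower bound for clock synchronization," *Information and Control*, vol. 62, pp. 190–204, 1984.

[11] N. M. Freris, S. R. Graham, and P. R. Kumar, "Fundamental limits on synchronizing clocks over networks," *IEEE Trans. Automat. Control*, vol. 56, no. 6, pp. 1352–1364, 2011.

[12] I. Kanter, M. Zigzag, A. Englert, F. Geissler, and W. Kinzel, "Synchronization of unidirectional time delay chaotic networks and the greatest common divisor," *Europhys. Lett.*, vol. 93, 60003, 2011.

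[13] R. J. Anderson and M. W. Spong, "Bilateral control of teleoperators with time delay," *IEEE Trans. Automat. Control*, vol. 34, no. 5, pp. 494–501, 1989.

[14] C. Kenney and A. J. Laub, "Rational iterative methods for the matrix sign function," *SIAM J. Matrix Anal. Appl.*, vol. 12, no. 2, pp. 273–291, 1991.

[15] A. E. Ingham, "A note on Fourier transforms," *J. London Math. Soc.*, vol. 9, pp. 29–32, 1934.

[16] G. Björck, "Linear partial differential operators and generalized distributions," *Ark. Mat.*, vol. 6, pp. 351–407, 1966.

[17] P. Koosis, *The Logarithmic Integral I*. Cambridge University Press, 1988.

[18] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*. Springer, 1993.

[19] G. Gripenberg, S.-O. Londen, and O. Staffans, *Volterra Integral and Functional Equations*. Cambridge University Press, 1990.

[20] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
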